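\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\CC}{\mathcal{C}}

\begin{document}

\title{Approximate Routing for Federated Learning over Dynamic Satellite Networks: What Does Spare Capacity Buy?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In each round of in-orbit federated learning (FL), a global model travels from a server to client satellites, and local models travel back, over a time-varying network. Zhao, Yuan, Deng, Cao, and Dong recently classified twenty variants of this routing problem and found ten of them NP-hard. We strengthen the classification by determining the approximability of all ten, and by studying how it changes when links may carry $1+\eps$ times their capacity. The main result concerns client selection with splittable flow. Without spare capacity, no ratio $I^{1-\eta}$ is attainable on $I$ satellites for any $\eta>0$, unless $\mathrm{P}=\mathrm{NP}$. With spare capacity $\eps\in(0,1]$, the best ratio of a randomized polynomial-time algorithm lies between $1/(2\eps)$ and $1/(2\eps)+1/2$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The algorithm is a local search on weighted Shapley values, and it allows arbitrary topologies, utilities, and model sizes. For splittable distribution over $K$ snapshots, the best ratio for the weighted sum of arrival times is exactly $K$, and spare capacity brings it to between $\eps^{-1/2+o(1)}$ and $1+1/\eps$. For two models with unsplittable flow or multicast, the capacity factor needed to find a routing efficiently is exactly two.
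\end{abstract}

\section{Introduction}
\label{sec:introduction}

Federated learning (FL) trains a model on data that stay with their owners~\cite{mcmahan}. A round has a downloading phase, in which a server sends the global model to the clients, and an uploading phase, in which it gathers their local models. When the network cannot carry all local models in time, the server performs client selection (CS). If the clients are satellites, both phases use multi-hop paths over links that come and go, and the routing decides when training can start and whose updates are counted.

Zhao et al.~\cite{zhao} formulated twenty variants of this routing problem on time-varying graphs. They solved ten in polynomial time and proved the other ten NP-hard. Their results concern exact solutions under exact capacities, and give no performance guarantee for the hard variants. An operator, however, may accept a suboptimal routing, and may have a little capacity in reserve or be able to compress the models slightly.

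Several related problems have been studied. CS with splittable flow contains the all-or-nothing demand maximization problem of Amzallag et al.~\cite{amzallag}, who proved strong inapproximability and gave algorithms for bipartite networks with demands smaller than the capacities. With integer capacities and a common integer model size $q$, CS is a case of matroid $q$-parity. Hajiaghayi and Mittal~\cite{hm} recently obtained the ratio $(1/4+o(1))q$ for that problem, which grows without bound as the model is split more finely. Algorithms for matroid versions of the Santa Claus problem~\cite{drz,bamas} give each chosen agent about a quarter of a common demand, which corresponds to a fourfold capacity. Additive capacity violations have been studied for unsplittable flow~\cite{dgg} and demand matching~\cite{pan}. To our knowledge, the following has remained open.

\emph{\textbf{Question:} How close to optimal can the NP-hard routing problems be solved efficiently, and how much does a given margin of capacity help?}

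We let the algorithm use $\sigma=1+\eps$ times every capacity, and compare it with the optimum under the original capacities. Table~\ref{tab:results} lists the answers. Our contributions are the following.

\begin{itemize}
\item For CS with splittable flow, we determine the best approximation ratio to within an additive $1/2$, for every $\eps\in(0,1]$. This is the main result.
\begin{itemize}
\item A randomized algorithm comes arbitrarily close to the ratio $\frac1{2\eps}+\frac12$ (Theorem~\ref{theo:main}).
\item The ratio $\frac1{2\eps}$ is NP-hard to attain for $\eps\le\frac12$ (Theorem~\ref{theo:cshard}), and impossible for larger $\eps$.
\end{itemize}
For instance, with $10\%$ spare capacity the two theorems place the best ratio between $5.16$ and $5.5$.
\item For splittable distribution with the weighted-sum objective, no algorithm improves on the trivial ratio $K$, the number of snapshots. Spare capacity removes the dependence on $K$, at a price that must be polynomial in $1/\eps$.
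\item For two models with unsplittable flow or multicast, finding any routing is NP-hard for all $\sigma<2$ and easy for $\sigma=2$.
\end{itemize}

\begin{table*}[t]
\centering
\caption{Best polynomial-time approximation ratios for the ten variants proved NP-hard in~\cite{zhao}, up to arbitrarily small additive constants. (SF = splittable flow, UF = unsplittable flow, mul = multicast, WS = weighted sum, MM = min-max, NCS = no CS. ``None'' means that finding any routing is NP-hard.)}
\label{tab:results}
\begin{tabular}{l|c|c|c}
\toprule
\textbf{Variants} & $\sigma=1$ & $\sigma=1+\eps$ & \textbf{Theorems}\\
\midrule
1-SF-WS, 2-SF-WS & $K$ & between $\eps^{-1/2+o(1)}$ and $1+1/\eps$ & \ref{theo:lp}, \ref{theo:K}, \ref{theo:sqrt}\\[2pt]
2-UF-MM, 2-UF-WS & none & none for $\sigma<2$; $1$ for $\sigma=2$ (at most $2$ for WS with shared clients) & \ref{theo:ufalg}, \ref{theo:ufhard}\\[2pt]
mul-2-MM, mul-2-WS & none & none for $\sigma<2$; $1$ for $\sigma=2$ & \ref{theo:mul}\\[2pt]
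1-SF-CS, 2-SF-CS & $I^{1-o(1)}$ & between $\frac1{2\eps}$ and $\frac1{2\eps}+\frac12$, for $\eps\le1$ & \ref{theo:main}, \ref{theo:cshard}, \ref{theo:is}\\[2pt]
2-UF-NCS & none & none for $\sigma<2$; solvable for $\sigma=2$ & \ref{theo:upalg}, \ref{theo:uphard}\\[2pt]
2-UF-CS & $2$ & $2$ for $\sigma<\frac{1+\sqrt5}2$; $1$ is attainable exactly when $\sigma\ge2$ & \ref{theo:upalg}, \ref{theo:uphard}\\
\bottomrule
\end{tabular}
\end{table*}

\begin{remark}
The main algorithm uses weighted Shapley values~\cite{kalai} and their potential function~\cite{hart}. Local search on an auxiliary objective is an established technique. We borrow the squaring of weights from Berman~\cite{berman}, and the averaging of a submodular function over random subsets from Filmus and Ward~\cite{filmus}. Priorities that depend on weights also appear in~\cite{hm}. The new ingredient is the inequality of Lemma~\ref{lem:key}, which gives the sharp leading constant. Some entries of Table~\ref{tab:results} follow from known arguments. We include them for completeness and name their origin where they occur. $\Box$
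\end{remark}

\begin{remark}
Two models share a server unless we say otherwise. Every lower bound extends to separate servers, by attaching both to the old server with arcs of large capacity. $\Box$
\end{remark}

\section{Preliminaries}
\label{sec:preliminary}

\subsection{Time-Varying Graphs and Routing Schemes}

We use the model of~\cite{zhao}. There are $I$ satellites and $K$ snapshots, and node $i\S k$ stands for satellite $i$ in snapshot $k$. Each arc within a snapshot has a capacity, and the two directions of a link are separate arcs. The cache arcs $(i\S k,i\S(k+1))$ have unlimited capacity. We drop the snapshot index when it is clear. A single model has size $q$, server $s$, and client set $\CC$. Two models have sizes $q_1,q_2$ and client sets $\CC_1,\CC_2$, which may overlap. All data are rational.

In unicast, every client has its own flow for each of its models, and data are not replicated on the way. The flow follows one path if it is unsplittable (UF), and any number of paths if it is splittable (SF). In multicast (mul), a model is sent along an arborescence and loads each of its arcs once.

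\subsection{Objective Functions}

In downloading, the flows start at $s\S1$. Let $k_c$ be the first snapshot by which client $c$ holds all its models in full. The goal is to minimize either the weighted sum $\sum_cw_ck_c$ (WS), where $w_c\ge0$, or $\max_ck_c$ (MM).

In uploading, a \emph{request} is one local model at one client. Request $c$ has a size $q_c$ and a utility $u_c>0$. It starts at the node of its client in a given snapshot and is destined for $s\S K$. Without CS (NCS), all requests must be routed. With CS, we select requests of maximum total utility that can be routed in full. We write $q(S)$ and $u(S)$ for the total size and utility of a set $S$ of requests. A name such as 2-SF-CS gives the number of models, the flow type, and the objective.

\subsection{Problem Approximability}
\label{sec:known}

Let $\sigma=1+\eps\ge1$ be rational. A routing is \emph{$\sigma$-feasible} if no arc carries more than $\sigma$ times its capacity. Equivalently, it respects the capacities after the models are compressed by the factor $\sigma$. A set of requests is $\sigma$-feasible if it has such a routing. We always write $\OPT$ for the optimum over $1$-feasible solutions.

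An algorithm has \emph{ratio $\alpha$ at $\sigma$} if, whenever a $1$-feasible solution exists, it returns a $\sigma$-feasible one of cost at most $\alpha\OPT$, or of utility at least $\OPT/\alpha$. An NP-hard ratio is out of reach for polynomial-time algorithms unless $\mathrm P=\mathrm{NP}$, and for randomized ones unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Our main reductions start from the following three problems. In each of them, for any fixed $\delta>0$, it is NP-hard to tell the two cases apart.

\textbf{[Rainbow Coloring]} (Guruswami and Lee~\cite{gl}.) Fix integers $Q,d\ge2$. The input is a hypergraph whose edges have $Qd$ vertices each. In the yes-case, the vertices have a $d$-coloring in which every color occurs at least $Q-1$ times in every edge. In the no-case, every set with at least a $\delta$ fraction of the vertices contains an edge.

\textbf{[Label Cover]} (Minzer and Zheng~\cite{mz}.) Fix a power of two $R$ that is large enough in terms of $\delta$. The input is a bipartite graph. Each vertex is to get one of $R$ labels, and each edge lists the label pairs that satisfy it. In the yes-case, some labeling satisfies at least half of the edges. In the no-case, none satisfies more than an $R^{-1+\delta}$ fraction.

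\textbf{[Coverage]} (Feige~\cite{feige}, in the form of~\cite[Prop.~3.2]{efs}.) The input is an integer $k$ and a family of subsets of a set $U$, each of size $|U|/k$. In the yes-case, $k$ of the subsets partition $U$. In the no-case, any $j\le k$ of them cover at most $(1-e^{-j/k}+\delta)|U|$ elements.

\section{Global Model Distribution by Unicast}
\label{sec:unicast}

Four unicast variants are NP-hard, namely 1-SF-WS, 2-SF-WS, 2-UF-MM, and 2-UF-WS. We give algorithms first and lower bounds afterwards.

\subsection{Approximation Algorithms}

For splittable flow we apply the standard filtering of a linear program (LP), due to Lin and Vitter~\cite{lv}.

\begin{theorem}
\label{theo:lp}
For every $\sigma=1+\eps\ge1$, 1-SF-WS and 2-SF-WS admit the ratio $\sigma K/(1+\eps K)$ in polynomial time. This equals $K$ for $\eps=0$, and is less than $1+1/\eps$ for $\eps>0$.
\end{theorem}
\begin{proof}
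Take variables $x_{ck}\ge0$ with $\sum_kx_{ck}=1$. For each model of client $c$, require a flow from the server that delivers the fraction $x_{ck}$ of the model to $c\S k$, for all $k$. Together the flows must obey the capacities. Minimize $\sum_cw_c\sum_kkx_{ck}$. The value of this LP is at most $\OPT$, because data that arrive early can wait in the cache of their client.

Let $k_c$ be the first index with $\sum_{k\le k_c}x_{ck}\ge1/\sigma$. Keep the flow paths of $c$ that end by snapshot $k_c$, and scale them up to the full model size. The scaling factor is at most $\sigma$, so the routing is $\sigma$-feasible. Less than $1/\sigma$ of the mass of $c$ precedes $k_c$. Hence
\[
\sum_kkx_{ck}\ge\frac1\sigma+\Big(1-\frac1\sigma\Big)k_c\ge\frac{1+\eps K}{\sigma K}\,k_c .
\]
Multiply by $w_c$ and sum over the clients.
\end{proof}

\begin{theorem}
\label{theo:ufalg}
At $\sigma=2$, 2-UF-MM admits ratio $1$ in polynomial time. 2-UF-WS admits ratio $1$ if $\CC_1\cap\CC_2=\emptyset$, and ratio $2$ in general.
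\end{theorem}
\begin{proof}
The one-model problems 1-UF-MM and 1-UF-WS are solvable in polynomial time~\cite{zhao}. Solve each model alone under the original capacities, and superpose the two routings. Each is at least as good as the corresponding part of an optimal joint routing, which settles MM. For WS, let $k_c^*$ be the optimal arrival times. The cost is at most $\sum_{c\in\CC_1}w_ck_c^*+\sum_{c\in\CC_2}w_ck_c^*$.
\end{proof}

Neither proof needs the models to share a server.

\subsection{Hardness of Approximation}

Every feasible routing has ratio $K$ for WS. Without spare capacity, this cannot be improved.

\begin{theorem}
\label{theo:K}
For every fixed $K\ge2$ and $\eta>0$, ratio $K-\eta$ at $\sigma=1$ is NP-hard for 1-SF-WS, even with unit weights.
\end{theorem}
\begin{proof}
Take an instance of Rainbow Coloring with $Q=2$ and $n$ vertices. Each vertex $v$ is a client, each edge $e$ is a relay, and $q$ is the maximum degree. Snapshot $1$ has arcs $(s,e)$ of capacity $2d-1$, arcs $(e,v)$ of capacity $1$ for $v\in e$, and arcs $(s,v)$ of capacity $q-\deg v$. Snapshot $K$ has arcs $(s,v)$ of capacity $q$. The other snapshots have no arcs.

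A client finishes in snapshot $1$ only by saturating all its incoming arcs, and otherwise it finishes in snapshot $K$. Thus a set of clients can finish in snapshot $1$ if and only if it contains no edge. In the yes-case, the smallest color class meets every edge. Delaying only this class costs at most $n+Kn/d$. In the no-case, every routing costs at least $(1-\delta)Kn$. The quotient exceeds $K-\eta$ for large $d$ and small $\delta$.
\end{proof}

Next we show that the polynomial dependence on $1/\eps$ in Theorem~\ref{theo:lp} is unavoidable. The reduction makes delays useful only in pairs: a late client receives its data through another client, which must itself be late to make room. This adapts the way Label Cover is encoded in fixed-cost flows~\cite{eks}.

\begin{theorem}
\label{theo:sqrt}
For every $\delta\in(0,\frac12)$ and every sufficiently small fixed $\eps>0$, ratio $\eps^{-1/2+\delta}$ at $\sigma=1+\eps$ is NP-hard for 1-SF-WS, even with unit weights and $K=O(1/\eps)$.
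\end{theorem}
\begin{proof}
Assume $\eps\le0.01$, and let $R$ be the power of two with $0.01<\eps R\le0.02$. Take a Label Cover instance with $R$ labels and $n$ edges. We first make it regular. Replace each vertex $x$ by $\deg x$ copies. Replace each edge $xy$ by all edges between copies of $x$ and copies of $y$, with the same constraint and with weight $1/(\deg x\deg y)$. Each side now has $n$ vertices, and the weights at each vertex sum to $1$. The largest satisfiable weight is $n$ times the largest satisfiable fraction of the old instance. To see this, copy the labels in one direction, and take the label of a random copy in the other. From now on, $x$ and $y$ denote left and right vertices of the new instance, and $\mu_{xy}$ is the edge weight.

Set $q=1$ and $K=R+1$. Every pair of a vertex and a label is a client. There are relays $h_x$ and $h_y$ for the vertices, and one more relay $g$. The arcs are as follows.
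\begin{itemize}
\item Snapshot $1$ has the arc $(s,g)$ of capacity $n/2$ and arcs $(s,h_x)$ of capacity $R-1$. It has unit arcs from $g$ to each $h_x$, from $h_x$ to each client $(x,a)$, and from $s$ to each client $(y,b)$.
\item Snapshot $K-1$ has an arc of capacity $\mu_{xy}$ from $(y,b)$ to $(x,a)$ whenever the labels $a,b$ satisfy edge $xy$.
\item Snapshot $K$ has unit arcs from $s$ to each $h_y$, and from $h_y$ to each client $(y,b)$.
\end{itemize}

In the yes-case, let $\lambda$ be a labeling that satisfies weight at least $n/2$. Choose values $0\le z_{xy}\le\mu_{xy}$ on the satisfied edges with total $n/2$, and let $z_x,z_y\le1$ be their sums at the vertices. The clients not chosen by $\lambda$ get their models in snapshot $1$ without using $g$. Client $(x,\lambda_x)$ gets $1-z_x$ through $g$, which loads $(s,g)$ with exactly $n/2$. Client $(y,\lambda_y)$ receives $z_y$ units for left clients in snapshot $1$, and forwards them according to $z$ in snapshot $K-1$. It gets its own model in snapshot $K$. Therefore
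\[
\OPT\le2n(R-1)+2nK=4nR .
\]

In the no-case, consider any $\sigma$-feasible routing. Call a client \emph{late} if it does not finish in snapshot $1$. A late client has $k_c\ge R$. Put $\ell=\frac12R^{(1-\delta)/2}$, and suppose that at most $\ell n/50$ clients are late. Call a vertex \emph{heavy} if more than $\ell$ of its clients are late, and \emph{light} otherwise. At most $0.02n$ vertices are heavy.

Let $n'\ge0.98n$ be the number of light left vertices. Their clients need $Rn'$ units, and get at most $\sigma((R-1)n'+n/2)$ in snapshot $1$. So the late ones among them receive at least
\[
(1-\eps R)n'-\sigma n/2\ge0.45n
\]
units in snapshot $K-1$.

A right client that is not late forwards at most $\eps$, so these clients forward at most $\eps Rn\le0.02n$ in total. The clients of one right vertex receive at most $\sigma(R+1)$ over all snapshots and keep $R$, so they forward at most $2$. Heavy right vertices thus account for at most $0.04n$. It follows that at least $0.39n$ units cross arcs whose two ends are late clients of light vertices.

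Let $W$ be the total capacity of those arcs. Give each light vertex the label of a uniformly random late client of its own, if it has one, and label the other vertices arbitrarily. The expected satisfied weight is at least $W/\ell^2$. Hence $W\le\ell^2R^{-1+\delta}n=n/4$, and $\sigma W<0.39n$, a contradiction.

So every $\sigma$-feasible routing costs more than $R\ell n/50$. The gap between the two cases is at least $\ell/200\ge(100\eps)^{-(1-\delta)/2}/400$, which exceeds $\eps^{-1/2+\delta}$ for small $\eps$.
\end{proof}

Dividing the clients between two models of equal size changes neither construction.

\begin{corollary}
Theorems~\ref{theo:K} and~\ref{theo:sqrt} hold for 2-SF-WS.
\end{corollary}

We turn to unsplittable flow. The doubling of capacity in Theorem~\ref{theo:ufalg} looks wasteful, but no smaller factor suffices.

\begin{theorem}
\label{theo:ufhard}
Let $\sigma<2$. For two models with unsplittable flow, it is NP-hard to distinguish instances with a $1$-feasible routing from instances with no $\sigma$-feasible routing. This holds with one snapshot, $q_1=2$, $q_2=1$, and capacities in $\{1,2\}$. Hence every ratio is NP-hard for 2-UF-MM and 2-UF-WS.
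\end{theorem}
\begin{proof}
Take Rainbow Coloring with $Q=d=4$ and $\delta=1/4$. Edges have $16$ vertices. In the yes-case, each color occurs at most $16-3\cdot3=7$ times in each edge. In the no-case, every $4$-coloring has a monochromatic edge.

Each vertex $v$ is a client of the first model. For each color $i$, create a path $P_{v,i}$ from $s$ to $v$, with new inner nodes and with arcs of capacity $2$. For each edge $e\ni v$, designate one arc of $P_{v,i}$ as the \emph{gate} $(v,e,i)$. The paths are long enough that gates share no node with each other and avoid $s$ and $v$. Join $s$ to the tail of every gate by two new two-arc paths of capacity $1$. For each edge $e$ and color $i$, create a relay $h_{e,i}$. It has incoming arcs of capacity $2$ from the heads of the $16$ gates $(v,e,i)$, and unit arcs to $17$ new clients of the second model.

In the yes-case, serve each $v$ along the path of its color. At least $9$ gates of each relay remain unused, and each can pass two copies of the second model, fed by its two unit paths. As $18\ge17$, a $1$-feasible routing exists.

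In the no-case, suppose a $\sigma$-feasible routing exists. The first model fits on no unit arc, so it reaches each $v$ along one of the paths $P_{v,i}$. This defines a $4$-coloring, and some edge $e$ has only one color $i$. All $16$ gates of $h_{e,i}$ carry the first model. Since $2\sigma<4$, each of them passes at most one copy of the second model. Every path to $h_{e,i}$ uses one of these gates, so one of its $17$ clients is not served, a contradiction.
\end{proof}

\section{Global Model Distribution by Multicast}
\label{sec:multicast}

Multicast has the same threshold, for a simpler reason. The lower bound is the familiar link between hypergraph coloring and the packing of Steiner trees, see~\cite{cs}.

\begin{theorem}
\label{theo:mul}
Mul-2-MM and mul-2-WS admit ratio $1$ at $\sigma=2$ in polynomial time. For $\sigma<2$ every ratio is NP-hard, even if the two models have the same size, server, and clients.
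\end{theorem}
\begin{proof}
For each model, delete the arcs of capacity less than its size, and take an arborescence spanning all nodes reachable from its server in snapshot $1$. Every client receives each model as early as in any $1$-feasible routing, and the two arborescences together are $2$-feasible.

It is NP-complete to decide whether a hypergraph has a $2$-coloring without a monochromatic edge~\cite{gj}. Use one snapshot, with unit arcs $(s,v)$ for all vertices $v$ and $(v,e)$ for all $v\in e$. Every edge $e$ is a client of two models of size $1$. For any $1\le\sigma<2$, an arc carries at most one model. A $\sigma$-feasible routing therefore exists if and only if each vertex can be assigned a model so that every edge sees both.
\end{proof}

\section{Local Model Collection and Client Selection}
\label{sec:uploading}

The hard uploading variants are 1-SF-CS, 2-SF-CS, 2-UF-NCS, and 2-UF-CS. Most of this section concerns the first two, where a small margin of capacity has the largest effect.

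\subsection{Approximation Algorithms}

\begin{theorem}
\label{theo:main}
Let $\sigma=1+\eps$ with $0<\eps\le1$, and let $\eta>0$. For 1-SF-CS and 2-SF-CS, there is a randomized algorithm that always returns a $\sigma$-feasible set $S$ of requests, such that
\[
u(S)\ge\Big(\frac{2\eps}{1+\eps}-\eta\Big)\OPT
\]
with probability at least $3/4$. Its running time is polynomial in the input size and $1/\eta$. The same holds for any fixed number $M$ of models with a common server.
\end{theorem}

We prepare the proof with four lemmas. Let $N$ be the set of requests and $n=|N|$. For $T\subseteq N$, let $f(T)$ be the maximum flow into $s\S K$ under the original capacities, when each $c\in T$ supplies at most $q_c$ and the other requests supply nothing. The function $f$ is monotone and submodular~\cite{megiddo}, with $f(\emptyset)=0$. That is, the marginal value
\[
f(c\mid T)=f(T\cup\{c\})-f(T)
\]
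lies in $[0,q_c]$ and does not increase when $T$ grows. It is zero if $c\in T$. Moreover,
\begin{equation}
\label{eq:feas}
S\text{ is $\sigma$-feasible}\iff q(T)\le\sigma f(T)\ \text{ for all }T\subseteq S .
\end{equation}
Necessity follows by dividing the flow by $\sigma$. Conversely, if $S$ is not $\sigma$-feasible, the max-flow min-cut theorem gives a set $T\subseteq S$ that is separated from $s\S K$ by a cut of capacity less than $q(T)/\sigma$. In particular, $f(T)=q(T)$ on all subsets of a $1$-feasible set.

We divide the capacity among the selected requests by serving them in a random order. Let $\rho_c=u_c/q_c$. Give each request an independent \emph{score} $\xi_c$, exponentially distributed with mean $\rho_c^2$. Ties have probability zero. For $\theta\ge0$, write $S^\theta=\{c\in S:\xi_c>\theta\}$. The \emph{share} of a request $c\in N$ with respect to $S$ is
\[
\phi_c(S)=\E\,f(c\mid S^{\xi_c}).
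\]
This is the expected flow that $c$ adds after the members of $S$ with higher scores. It does not depend on whether $c$ belongs to $S$, and it is a weighted Shapley value of $c$ in $S\cup\{c\}$. The algorithm admits requests with large shares and drops those with small shares. The first lemma records two classical properties~\cite{kalai,hart}, which will give feasibility and termination.

\begin{lemma}
\label{lem:shapley}
(a) For all $T\subseteq S$, $\sum_{c\in T}\phi_c(S)\le f(T)$.

(b) The function $\Psi(S)=\int_0^\infty\E f(S^\theta)\,d\theta$ satisfies
\[
\Psi(S\cup\{c\})-\Psi(S\setminus\{c\})=\rho_c^2\,\phi_c(S).
\]
\end{lemma}
\begin{proof}
For (a), submodularity gives $f(c\mid S^{\xi_c})\le f(c\mid T^{\xi_c})$, and the sum of the latter over $c\in T$ telescopes to $f(T)$. For (b), the left side equals
\[
\int_0^\infty\Pr[\xi_c>\theta]\;\E f\big(c\mid(S\setminus\{c\})^\theta\big)\,d\theta ,
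\]
and $\Pr[\xi_c>\theta]=e^{-\theta/\rho_c^2}$ is $\rho_c^2$ times the density of $\xi_c$.
\end{proof}

To bound the utility, we measure how much a set $S$ can obstruct an optimal solution. A request with score $\theta$ precedes a request of utility $\rho$ per unit with probability $1-e^{-\theta/\rho^2}$. This leads to the function
\[
\pi(\theta,\rho)=\rho\,\big(1-e^{-\theta/\rho^2}\big),\qquad\theta,\rho>0 .
\]
In a multi-hop network, which request is obstructed by $c$ depends on the requests that precede $c$, and hence on the score of $c$. The next lemma shows that this dependence does no harm if it is monotone in the right direction.

\begin{lemma}
\label{lem:helly}
Let $D\subseteq(0,\infty)$ be measurable, and let $\omega:D\to(0,\infty)$ be nonincreasing. For every request $c$,
\[
\E\big[\mathbf 1_{\{\xi_c\in D\}}\,\pi(\xi_c,\omega(\xi_c))\big]\le\rho_c/2 .
\]
\end{lemma}
\begin{proof}
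We may assume $D\neq\emptyset$. With $v=\theta/\rho^2$, we have $\partial\pi/\partial\rho=1-(1+2v)e^{-v}$. Let $v_0$ be the unique positive root of $e^v=1+2v$. Then $\pi(\theta,\cdot)$ increases up to the point $b(\theta)=\sqrt{\theta/v_0}$ and decreases after it.

For $\theta\in D$, let $J_\theta$ be the closed interval with endpoints $\omega(\theta)$ and $b(\theta)$. If $\theta<\theta'$, then $b(\theta)<b(\theta')$ and $\omega(\theta)\ge\omega(\theta')$. So neither of $J_\theta$ and $J_{\theta'}$ lies strictly to the left of the other, and they intersect. Pairwise intersecting compact intervals have a common point, say $r>0$. Since $r$ lies between $\omega(\theta)$ and the maximizer $b(\theta)$, we have $\pi(\theta,\omega(\theta))\le\pi(\theta,r)$ for all $\theta\in D$. Finally, $\pi\ge0$ and
\[
\E\,\pi(\xi_c,r)=\frac{r\rho_c^2}{r^2+\rho_c^2}\le\frac{\rho_c}2 .\qedhere
\]
\end{proof}

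\begin{lemma}
\label{lem:key}
Let $S\subseteq N$ be arbitrary and let $O\subseteq N$ be $1$-feasible. For $o\in O$, let $\xi'_o$ have the distribution of $\xi_o$ and be independent of all scores. Then
\begin{equation}
\label{eq:key}
\sum_{o\in O}\rho_o\Big(q_o-\E f(o\mid S^{\xi'_o})\Big)\le\frac{u(S)}2 .
\end{equation}
\end{lemma}
\begin{proof}
List $O$ as $o_1,\dots,o_m$ so that the values $r_j=\rho_{o_j}$ are nonincreasing, and put $O_j=\{o_1,\dots,o_j\}$. For $c\in S$ and $0\le j\le m$, define
\[
g_c(\theta,j)=f\big(c\mid O_j\cup(S\setminus\{c\})^\theta\big)\in[0,q_c].
\]
This function does not involve $\xi_c$. By submodularity, it is nondecreasing in $\theta$ and nonincreasing in $j$. Let $\Delta_c(\theta,j)=g_c(\theta,j-1)-g_c(\theta,j)\ge0$.

We first charge the loss of each $o_j$ to members of $S$. Since $O$ is $1$-feasible, $q_{o_j}=f(o_j\mid O_{j-1})$. For every $\theta$,
\begin{align*}
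q_{o_j}-f(o_j\mid S^\theta)&\le f(o_j\mid O_{j-1})-f(o_j\mid O_{j-1}\cup S^\theta)\\
&=\sum_{c\in S^\theta}\Delta_c(\xi_c,j).
\end{align*}
The inequality is submodularity. For the equality, insert the members $c$ of $S^\theta$ in order of decreasing score, and at each step apply the identity
\[
f(o\mid X)-f(o\mid X\cup\{c\})=f(c\mid X)-f(c\mid X\cup\{o\})
\]
with $o=o_j$ and $X=O_{j-1}\cup S^{\xi_c}$. The identity holds for all $o$, $c$, and $X$, so $O$ and $S$ may overlap.

Now put $\theta=\xi'_{o_j}$ and multiply by $r_j$. Given all the scores, the event $\xi'_{o_j}<\xi_c$ has probability $1-e^{-\xi_c/r_j^2}$. Summing over $j$, the left side of~\eqref{eq:key} is at most
\begin{equation}
\label{eq:charge}
\sum_{c\in S}\E\sum_{j=1}^m\pi(\xi_c,r_j)\,\Delta_c(\xi_c,j).
\end{equation}

It remains to show that the term of $c$ in~\eqref{eq:charge} is at most $u_c/2$. Fix all scores other than $\xi_c$, so that $g_c$ is a fixed step function. For $z\in[0,q_c]$, let
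\[
D_z=\{\theta>0:\ g_c(\theta,m)\le z<g_c(\theta,0)\}.
\]
For $\theta\in D_z$, let $j_z(\theta)$ be the least $j$ with $g_c(\theta,j)\le z$. Given $\theta$ and $j\ge1$, the values $z$ with $j_z(\theta)=j$ form the interval $[g_c(\theta,j),g_c(\theta,j-1))$, whose length is $\Delta_c(\theta,j)$. Therefore
\[
\sum_{j=1}^m\pi(\theta,r_j)\Delta_c(\theta,j)=\int_0^{q_c}\mathbf 1_{\{\theta\in D_z\}}\,\pi\big(\theta,r_{j_z(\theta)}\big)\,dz .
\]
Because $g_c$ is nondecreasing in $\theta$, so is $j_z$. By the ordering of $O$, the map $\theta\mapsto r_{j_z(\theta)}$ is nonincreasing on $D_z$. Set $\theta=\xi_c$, take the expectation, and apply Lemma~\ref{lem:helly} for each $z$. The result is at most $q_c\rho_c/2=u_c/2$.
\end{proof}

\begin{lemma}
\label{lem:stable}
Let $O$ be $1$-feasible and let $\gamma\ge1/2$. If $\phi_o(S)\le\gamma q_o$ for all $o\in O\setminus S$, then $u(S)\ge2(1-\gamma)u(O)$.
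\end{lemma}
\begin{proof}
For $o\in O\setminus S$, we have $\E f(o\mid S^{\xi'_o})=\phi_o(S)\le\gamma q_o$. For $o\in O\cap S$, the marginal value vanishes when $\xi_o>\xi'_o$, which has probability $1/2$. So its expectation is at most $q_o/2\le\gamma q_o$. The left side of~\eqref{eq:key} is thus at least $(1-\gamma)u(O)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
We may assume $\eta<2\eps/\sigma$. Put $\delta=\eta/15$ and $\beta=(1+\delta)/\sigma\ge1/2$.

\emph{Preprocessing.} Discard each request that is not $1$-feasible alone, and return the empty set if none remains. The largest remaining utility $u_{\max}$ is at most $\OPT$. Discard also the requests with $u_c<\delta u_{\max}/n$. The remaining requests contain a $1$-feasible set $O$ with $u(O)\ge(1-\delta)\OPT$. Sort their at most $M$ distinct sizes, and cut the list wherever two consecutive sizes differ by a factor of more than $n/\delta$. This divides the requests into groups. Within a group, the numbers $\rho_c^2q_c=u_c^2/q_c$ differ by a factor of at most $(n/\delta)^{M+1}$.

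\emph{Local search.} Treat each group $G$ separately in the full network. Start from $S_G=\emptyset$ and repeat the following.
\begin{enumerate}
\item For every $c\in G$, compute a fresh estimate $y_c$ of $\phi_c(S_G)/q_c$.
\item If some $c\in S_G$ has $y_c<\beta+\delta$, remove one such request.
\item Otherwise, if some $c\in G\setminus S_G$ has $y_c>\beta+5\delta$, add one such request.
\item If neither case applies, stop.
\end{enumerate}
Return the union $S$ of the sets $S_G$. For the moment, assume that every estimate has error at most $\delta$.

\emph{Number of moves.} Consider
\[
\Phi(S_G)=\Psi(S_G)-(\beta+3\delta)\sum_{c\in S_G}\rho_c^2q_c .
\]
A removed request has share below $(\beta+2\delta)q_c$, and an added one has share above $(\beta+4\delta)q_c$. By Lemma~\ref{lem:shapley}(b), moving $c$ increases $\Phi$ by at least $\delta\rho_c^2q_c$. We have $\Phi(\emptyset)=0$, and the same lemma gives $\Phi\le\Psi\le\sum_{c\in G}\rho_c^2q_c$. So each group needs at most $L=(n/\delta)^{M+2}$ moves. At the end,
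\begin{align}
\phi_c(S_G)&\ge\beta q_c&&\text{for }c\in S_G,\label{eq:in}\\
\phi_c(S_G)&\le(\beta+6\delta)q_c&&\text{for }c\in G\setminus S_G.\label{eq:out}
\end{align}

\emph{Feasibility.} Let $T\subseteq S$ be nonempty. Among the groups that meet $T$, let $G$ be the one with the largest sizes. Each request of $T\setminus G$ is smaller than each request of $G$ by a factor of more than $n/\delta$, so $q(T)\le(1+\delta)q(T\cap G)$. By Lemma~\ref{lem:shapley}(a) and~\eqref{eq:in},
\[
f(T)\ge f(T\cap G)\ge\beta\,q(T\cap G)\ge q(T)/\sigma .
\]
Thus $S$ is $\sigma$-feasible by~\eqref{eq:feas}, and one maximum flow gives its routing.

\emph{Utility.} By~\eqref{eq:out}, Lemma~\ref{lem:stable} applies to $S_G$ and $O\cap G$ with $\gamma=\beta+6\delta$. Here $1-\gamma\ge\eps/\sigma-7\delta>0$. Summing over the groups and using $2\eps/\sigma\le1$,
\[
u(S)\ge\Big(\frac{2\eps}\sigma-14\delta\Big)(1-\delta)\OPT\ge\Big(\frac{2\eps}\sigma-\eta\Big)\OPT .
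\]

\emph{Estimates.} The quantity $\phi_c(S_G)/q_c$ is the mean of a random variable in $[0,1]$ that depends only on the order of the scores. This order can be drawn from the bottom up, by picking each next request from the remaining ones with probability proportional to $\rho_c^{-2}$. One sample then takes two maximum flows. We need at most $n(L+1)$ estimates. By Hoeffding's inequality, with $O(\delta^{-2}\log(nL))$ samples each, all errors are at most $\delta$ with probability at least $3/4$. If a group exceeds $L$ moves, or if $S$ turns out not to be $\sigma$-feasible, the algorithm returns the empty set.
\end{proof}

Taking $\eps=1$ and $\eta<1/u(N)$ gives the following.

\begin{corollary}
If the utilities are polynomially bounded integers, then 1-SF-CS and 2-SF-CS admit ratio $1$ at $\sigma=2$ in randomized polynomial time.
\end{corollary}

\begin{remark}
The proof uses the network only through $f$. It applies to any monotone submodular function with $f(\emptyset)=0$ and $f(\{c\})\le q_c$, given by a value oracle, when~\eqref{eq:feas} is taken as the definition of feasibility. For two separate servers, running the algorithm for each model and keeping the better result gives half of the guarantee. $\Box$
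\end{remark}

For unsplittable flow, the one-model algorithms are enough.

\begin{theorem}
\label{theo:upalg}
In polynomial time, 2-UF-CS admits ratio $2$ at $\sigma=1$ and ratio $1$ at $\sigma=2$. A $2$-feasible routing for 2-UF-NCS can be found whenever a $1$-feasible one exists.
\end{theorem}
\begin{proof}
Solve 1-UF-CS or 1-UF-NCS for each model alone, which takes polynomial time~\cite{zhao}. With CS, the two utilities sum to at least $\OPT$. Return the better routing for $\sigma=1$, and both routings for $\sigma=2$.
\end{proof}

\subsection{Hardness of Approximation}

The ratio in Theorem~\ref{theo:main} tends to $\frac1{2\eps}+\frac12$ as $\eta\to0$. We now show that it cannot be lowered by $\frac12$. For $\eps>\frac12$ this is clear, since no ratio below $1$ is possible when all requests together are $1$-feasible. The next theorem covers the remaining range.

\begin{theorem}
\label{theo:cshard}
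Let $1<\sigma=1+\eps<e/(e-1)$, and let $\tau\in(0,1)$ be the positive root of $\tau=\sigma(1-e^{-\tau})$. Every fixed ratio $\alpha<1/\tau$ at $\sigma$ is NP-hard for 1-SF-CS, even with one snapshot and unit utilities. Moreover, $1/\tau>1/(2\eps)$.
\end{theorem}
\begin{proof}
The function $H(x)=x-\sigma(1-e^{-x})$ is strictly convex, with $H(0)=0$, $H'(0)<0$, and $H(1)>0$. So $\tau$ is well defined, and $H$ is positive and increasing beyond $\tau$. We may assume $\alpha\ge1$. Put $t=1/\alpha\in(\tau,1]$, and take a Coverage instance with $\delta<H(t)/\sigma$.

Each subset is a client, each element is a relay, and $q=|U|/k$. There is a unit arc from each subset to each of its elements, and a unit arc from each element to $s$.

In the yes-case, the $k$ subsets of the partition are $1$-feasible. An algorithm of ratio $\alpha$ thus selects at least $tk$ clients. In the no-case, suppose a $\sigma$-feasible set has at least $tk$ clients, and keep $j=\lceil tk\rceil\le k$ of them. Their flow passes through the elements that they cover, so
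\[
j|U|/k\le\sigma\big(1-e^{-j/k}+\delta\big)|U| .
\]
This says $H(j/k)\le\sigma\delta<H(t)$, although $j/k\ge t$. Hence the number of selected clients tells the two cases apart.

Finally, $1-e^{-x}<2x/(2+x)$ for all $x>0$. At $x=\tau$ this gives $2+\tau<2\sigma$, that is, $\tau<2\eps$.
\end{proof}

Without spare capacity, the best single request gives a ratio of at most $2I$, and little more is possible. Hardness of this kind is known from~\cite{amzallag}. We include a short proof in terms of the number of satellites, using a packing instance of Dean, Goemans, and Vondr\'ak~\cite{dgv}.

\begin{theorem}
\label{theo:is}
For every $\eta>0$, ratio $I^{1-\eta}$ at $\sigma=1$ is NP-hard for 1-SF-CS.
\end{theorem}
\begin{proof}
Take a graph with $n$ vertices. Use one snapshot, unit utilities, and $q=2n$. Each vertex $v$ gives a client $v$ and a relay $h_v$, with arcs $(v,h_v)$ and $(h_v,s)$ of capacity $n$. Add a unit arc $(v,h_w)$ for each neighbor $w$ of $v$, and an arc $(v,s)$ of capacity $n-\deg v$. A selected client saturates all its outgoing arcs. Thus $(h_v,s)$ is overloaded exactly when $v$ and a neighbor are both selected, and the $1$-feasible sets are the independent sets. We have $I=2n+1$, and maximum independent set is NP-hard to approximate within $n^{1-\delta}$ for every $\delta>0$~\cite{zuckerman}.
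\end{proof}

As before, the clients can be divided between two models of equal size.

\begin{corollary}
Theorems~\ref{theo:cshard} and~\ref{theo:is} hold for 2-SF-CS.
\end{corollary}

It remains to match Theorem~\ref{theo:upalg}. Part (b) below uses a known two-path construction for single-sink unsplittable flow, see~\cite{skutella,sv}.

\begin{theorem}
\label{theo:uphard}
(a) For $\sigma<2$, it is NP-hard to find a $\sigma$-feasible routing for a $1$-feasible instance of 2-UF-NCS, and ratio $1$ is NP-hard for 2-UF-CS.

(b) For $\sigma<(1+\sqrt5)/2$, every ratio below $2$ is NP-hard for 2-UF-CS.
\end{theorem}
\begin{proof}
For (a), reverse all arcs in the proof of Theorem~\ref{theo:ufhard}, and use unit utilities.

For (b), it is NP-complete to decide whether a directed graph has arc-disjoint paths from $a_1$ to $b_1$ and from $a_2$ to $b_2$~\cite{fhw}. Since $\sigma(\sigma-1)<1$, there is a rational $r>\sigma$ with $\sigma r<r+1$. Give all arcs capacity $r$, and add $(b_1,s)$ of capacity $r$ and $(b_2,s)$ of capacity $1$. Place a request of size $r$ at $a_1$ and one of size $1$ at $a_2$, both of utility $1$. If the two paths exist, then $\OPT=2$. Conversely, in a $\sigma$-feasible routing of both requests, no arc carries both, and the larger one cannot use $(b_2,s)$. Such a routing therefore yields the two paths.
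\end{proof}

\section{Conclusions}
\label{sec:conclusion}

We have refined the ten NP-hardness results of~\cite{zhao} into approximability results. Under exact capacities, the elementary guarantees are essentially the best ones. Spare capacity separates the variants. With two models and unsplittable flow or multicast, finding a routing for all clients stays hard until the capacity is doubled. With splittable flow, any fixed margin gives a constant ratio. For CS this ratio is $1/(2\eps)$ up to an additive $1/2$.

Some gaps remain. For CS with splittable flow, we do not know whether the lower bound $1/\tau$ is attainable, or whether Theorem~\ref{theo:main} can be derandomized. For the weighted sum with splittable flow, the exponent of $1/\eps$ is only known to lie between $1/2$ and $1$. The exact ratios are also open for 2-UF-CS with $(1+\sqrt5)/2\le\sigma<2$, and for 2-UF-WS with shared clients at $\sigma=2$.

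\end{document}
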